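# Mixed Monge Matrices with a Short, Known Frontier: High-Accuracy Assignment in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Introduction**

Two stables of $N$ horses are to meet in $N$ races. The King has announced his lineup, and Sun Bin, who advises the other side, decides which horse runs against which. If $p_{ij}$ is the chance that his $i$-th horse beats the King's $j$-th, he wants the permutation $\pi$ that maximizes $\sum_i p_{i\pi(i)}$. This is a linear assignment problem, and a general-purpose method begins by reading all $N^2$ entries of the matrix $\mathbf P=(p_{ij})$. How much of that work can he skip?

Sometimes he can skip all of it. Look at a *square*, formed by two adjacent rows and two adjacent columns, and name its four entries by compass directions. If NW + SE ≥ NE + SW in every square, the identity permutation is optimal [H]. If the opposite inequality always holds, the reversal is optimal. Following [M], I will call these the Monge and anti-Monge cases.

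The matrix in Mackenzie's paper [M] is neither. Howard Stern found that it is Monge below the main diagonal and anti-Monge above it. Mackenzie named such matrices *mixed Monge*. He proved that for this particular one, when $N>10^7$, Sun Bin should throw some races against the King's best horses and run the rest in order.

Mackenzie also suggested that these ideas should matter for assignment problems in general, but two obstacles stood in the way. Neither he nor Stern could find a rule for long rectangles that straddle the diagonal. And their general arguments left exponentially many candidate permutations, which had to be eliminated with estimates on binomial coefficients.

In this paper I show that Monge and anti-Monge behavior can be mixed in any pattern whatever, at a price set by the length of the border between them. Color a square black if NW + SE > NE + SW and white if NW + SE < NE + SW. Ties may take either color. The *frontier* of the coloring is the set of entries that belong to squares of both colors.

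**Main Theorem.** Let $\mathbf P$ be a real $N\times N$ matrix with entries of absolute value at most $U$, where $U\ge1$. Let $0<\varepsilon\le1$ and $B=\log_2(2NU/\varepsilon)$. Suppose we are given the positions of the $\ell$ entries in the frontier of some coloring. Then a deterministic algorithm finds a permutation whose value is within $\varepsilon$ of the maximum in
$$(N+\ell)^{1+o(1)}\,B^{O(1)}$$
steps, and it reads only $O((N+\ell)B^5)$ entries. In particular, if the entries are integers bounded by a polynomial in $N$, it finds an exactly optimal permutation in $(N+\ell)^{1+o(1)}$ steps.

**Comments on the Main Theorem:**

(1) Reading an entry counts as one step, as does an arithmetic operation or a comparison. For integer matrices we take $\varepsilon=1/2$, and ordinary finite-precision arithmetic suffices.

(2) A Monge matrix has $\ell=0$. Every mixed Monge matrix in the sense of [M] has $\ell\le2N$. A matrix that violates the Monge inequality in $m$ squares, however they are scattered, has $\ell\le4m$. Every matrix has $\ell\le N^2$.

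(3) The exponent 1 cannot be lowered, and the frontier really must be supplied (Proposition 4.4).

(4) The running time depends on the number of digits of accuracy. The integer matrix in [M] has entries of about $2N$ bits, so the theorem does not solve it *exactly* in almost-linear time. For any matrix of probabilities with a known frontier of size $O(N)$, it comes within $N^{-100}$ of the best expected score in $N^{1+o(1)}$ steps.

The proof gives a more general result, in which Sun Bin's own horses need not have a natural order. Suppose that some entries of a matrix are *marked*. A *rectangle* consists of all the entries in some consecutive rows and consecutive columns. It is *clean* if it contains no mark.

**Definition.** A marked matrix is *mixed Monge of order $k$* if the columns of every clean rectangle can be split into at most $k+1$ intervals, on each of which the difference between its bottom row and its top row is monotone.

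Stern's matrix has order 0 once its diagonal is marked. The troublesome rectangles all contain marks, so we assume nothing about them.

We can also allow more columns than rows. Give the $n$ rows positive integer *quotas* $a_1,\dots,a_n$ that add up to the number of columns, $M$. An *assignment* $\sigma$ gives each column $j$ to a row $\sigma(j)$, so that row $i$ receives $a_i$ columns. Its value is $F(\sigma)=\sum_j p_{\sigma(j)j}$.

**Bounded-Order Theorem.** Fix $k$. Let $\mathbf P$ be a real $n\times M$ mixed Monge matrix of order $k$, with its marks and quotas given and with entries of absolute value at most $U$, where $U\ge1$. Let $L$ be $n$ plus the number of marks, let $0<\varepsilon\le1$, and let $B=\log_2(2MU/\varepsilon)$. If $k\ge1$, assume that the splitting of any given clean rectangle can be found in $B^{O(1)}$ steps. Then a deterministic algorithm finds an assignment within $\varepsilon$ of the maximum in $L^{1+o(1)}B^{O(1)}$ steps. It is returned as a list of column intervals, each labeled with a row.

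Notice that $M$ enters only through its logarithm. One consequence is that, for any fixed semialgebraic payoff, high-accuracy assignment takes almost-linear time as soon as *one* of the two sides is one-dimensional. The other side may have any fixed dimension (Corollary 4.2).

Let me compare these results with earlier work. For arbitrary matrices with polynomially bounded integer entries, the flow algorithms of [C+] and [B+] take time $N^{2+o(1)}$. Linear or nearly linear algorithms have been found for several special patterns (see the survey [BKR]). These include costs that satisfy a quadrangle inequality along a line or a tour [ABKKS, BY], and Monge matrices with a bounded number of forbidden entries per row and column [WKSW].

If a matrix can be cut into Monge and anti-Monge blocks of nearly linear total perimeter, one can combine the scaling algorithm of [GT] with the search structures of [FR], in the manner of [LR]. That route takes about $N^{3/2}$ steps. I know of no earlier bound in terms of the frontier, and of no almost-linear bound for matrices of bounded order.

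The tools have a history too. The knockout tournament used below is the standard way to compute an upper envelope [SA, BGH], and its nested partitions recall fractional cascading [CG]. Replacing a dense bipartite graph by a sparse network, and then calling a fast flow algorithm, is the approach of [CCCK] to unweighted geometric matching. Improving rough solutions by updating potentials is familiar from [GT], [KS] and [Z]. The step that connects these ideas here is to round the *margins of defeat* in the tournament, one level at a time.

Here is the plan.

**I. Marks, Tournaments and the Leader Lemma.** We give the rows handicaps and hold a tournament in every column. The winners change only rarely from one column to the next.

**II. The Network Lemma.** After rounding, all $M$ tournaments fit into one small network. A flow computation solves the rounded problem exactly.

**III. The Gap Lemma.** The rounding may be off by a factor of 2, but it yields better handicaps. Repeating it $O(B)$ times proves both theorems.

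**IV. Applications and Limits.** This section treats transport on the line, semialgebraic payoffs and flows, and then proves the lower bounds.

# I. Marks, Tournaments and the Leader Lemma

Assume throughout that $n\ge2$, since the problem is trivial otherwise. Implied constants may depend on $k$. The first lemma makes the Main Theorem a case of order 0.

**Lemma 1.1.** Suppose the marks are the frontier of a coloring. In a clean rectangle, the differences $p_{i'j}-p_{ij}$ with $i<i'$ are either all nondecreasing in $j$ or all nonincreasing in $j$.

**Proof.** We may assume the rectangle has at least two rows and two columns. Two neighboring squares inside it share an unmarked entry, so they have the same color. Hence all its squares have one color. If that color is black, then $p_{i+1,j}-p_{ij}$ is nondecreasing in $j$ for each pair of adjacent rows. Adding these differences gives the claim for any two rows. White is the same with the inequalities reversed. □

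**Comment on demands.** Columns may be given positive integer demands as well, which turns the problem into a transportation problem. Replace a column of demand $b$ by $b$ adjacent copies, and for each marked entry mark only its first and last copies. A clean rectangle of the new matrix either lies within the copies of one column, where all row differences are constant, or comes from a clean rectangle of the old matrix. So the order is preserved and $L$ at most doubles. We never write out the copies, because a binary search in the partial sums of the demands locates any one of them.

Now for the tournament. Split the rows into an upper and a lower half, as evenly as possible, and keep splitting until single rows remain. This gives a binary tree of height $H=\lceil\log_2n\rceil$. Each node $v$ is a set of consecutive rows, which I will call a *heat*. Let $L_v$ be the number of rows of $v$ plus the number of marks in those rows. The numbers $L_v$ on any one level add up to at most $L$.

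Give each row a *handicap* $u_i$. The *score* of row $i$ in column $j$ is $p_{ij}-u_i$, and the best score in heat $v$ is
$$h_v(j)=\max_{i\in v}\,(p_{ij}-u_i).$$
The *leader* of $v$ in column $j$ is the smallest $i$ attaining this maximum. A *run* of $v$ is a maximal interval of columns with the same leader. Let $T_v$ be the number of runs.

We need one classical fact. A *Davenport–Schinzel sequence of order $s$* has no two equal consecutive terms and no alternating subsequence $a,b,a,b,\dots$ of length $s+2$ with $a\ne b$.

**Lemma 1.2.** (A weak form of Szemerédi's bound [Sz]; see also [SA].) For fixed $s$, a Davenport–Schinzel sequence of order $s$ on $q$ symbols has length $O(q\log 2q)$.

**Lemma 1.3. (The Leader Lemma.)** For all handicaps and every heat $v$, we have $T_v\le\Gamma L_v$, where

(a) $\Gamma=4H+1$ if the marks are the frontier of a coloring;

(b) $\Gamma=n^{o(1)}$ for any mixed Monge matrix of fixed order $k$.

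**Proof.** Partition the columns into *segments of $v$* as follows. Each column with a mark in some row of $v$ is a segment by itself, and each maximal interval of the other columns is a segment. There are at most $2L_v$ segments. Each one is a single column or forms a clean rectangle with the rows of $v$.

(a) Let $w$ and $w'$ be the upper and lower halves of $v$. Then
$$h_w(j)-h_{w'}(j)=\max_{i\in w}\,\min_{i'\in w'}\,(p_{ij}-p_{i'j}-u_i+u_{i'}).$$
On a segment of $v$, all the functions in parentheses are monotone in the same direction, by Lemma 1.1. Therefore $h_w-h_{w'}$ is monotone there. So the lead passes between the two halves at most once inside each segment, and at most once between consecutive segments. Every other change of leader in $v$ is a change of leader in $w$ or in $w'$. Thus
$$T_v\le T_w+T_{w'}+4L_v.$$
A single row has one run, and $L_v=L_w+L_{w'}$. Induction on the height gives $T_v\le(4H+1)L_v$.

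(b) Fix a segment of $v$ and two rows $i<i'$ in $v$. Consider the statement "row $i$ scores at least as much as row $i'$." It is true when $i$ leads and false when $i'$ leads. The segment splits into at most $k+1$ intervals on which the difference of the two scores is monotone. The truth of the statement changes at most once inside each interval and once at each junction, hence at most $2k+1$ times.

It follows that the successive leaders in a segment form a Davenport–Schinzel sequence of order $2k+1$. By Lemma 1.2, its length is at most $\beta$ times the number of distinct leaders in the segment, for some $\beta=O(\log 2n)$ with $\beta\ge1$.

We cannot afford to lose the factor $\beta$ on every level, so we descend $b=\lceil\sqrt H\,\rceil$ levels at a time. Let $w$ range over the heats $b$ levels below $v$, together with any single rows reached sooner. These heats partition $v$, and there are at most $2^b$ of them.

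In every column, the leader of $v$ is the leader of some $w$. So the number of distinct leaders in a segment is at most the total number of runs of the heats $w$ that meet it. For each $w$, there are at most $T_w+2L_v$ intersecting pairs consisting of a run of $w$ and a segment of $v$. Summing over the segments,
$$T_v\le\beta\Big(\sum_wT_w+2^{b+1}L_v\Big).$$
Since $\sum_wL_w=L_v$, induction on $t$ shows that a heat of height at most $tb$ satisfies
$$T_v\le\beta^t\,(1+t\,2^{b+1})\,L_v.$$
Every heat has height at most $b^2$, so we may take $\Gamma=\beta^b(1+b\,2^{b+1})$. Its logarithm is $O(\sqrt{\log n}\,\log\log n)$ as $n\to\infty$. □

# II. The Network Lemma

First we choose convenient units. Multiply all entries by an integer between $3HM/\varepsilon$ and $6HM/\varepsilon$. This affects neither the colors nor the order. From now on the entries have absolute value at most $V=6HMU/\varepsilon$, and **our goal is to come within $3HM$ of the maximum**. Note that $H\le B$ and $\log V=O(B)$.

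In this section the handicaps are fixed nonnegative integers. Put $W=2V+\max_iu_i$, so that any two scores differ by at most $W$. We assume that $\log W=O(B)$, which will be verified in Section III.

Let $h(j)$ be the best score in column $j$ among all rows. The *slack* of an entry is
$$s_{ij}=h(j)-(p_{ij}-u_i)\ge0.$$
If the heat $w$ is one half of the heat $v$, its *deficit* in column $j$ is
$$d_w(j)=h_v(j)-h_w(j)\ge0.$$
The deficits telescope along the path from the root of the tree to row $i$:
$$s_{ij}=\sum_{w\ni i}d_w(j).$$
Here and below, the sum is over the heats other than the root that contain $i$. It has at most $H$ terms.

For $x\ge1$, let $\langle x\rangle$ be the largest power of 2 not exceeding $x$. For $0\le x<1$, let $\langle x\rangle=0$. Define the *rounded slack* by
$$r_{ij}=\sum_{w\ni i}\langle d_w(j)\rangle .$$
Because $\langle x\rangle\le x\le2\langle x\rangle+1$ for all $x\ge0$, we have
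$$r_{ij}\le s_{ij}\le2r_{ij}+H.\tag{1}$$

**Example.** Take the four-horse matrix from [M], without rescaling, and let all handicaps be zero:
$$\mathbf P=\begin{bmatrix}35&15&5&1\\55&35&17&5\\65&53&35&15\\69&65&55&35\end{bmatrix}.$$
Row 1 trails row 2 by $(20,20,12,4)$, and row 3 trails row 4 by $(4,12,20,20)$. The heat $\{1,2\}$ trails the heat $\{3,4\}$ by $(14,30,38,30)$. These deficits round to $(16,16,8,4)$, $(4,8,16,16)$ and $(8,16,32,16)$. Hence
$$(r_{ij})=\begin{bmatrix}24&32&40&20\\8&16&32&16\\4&8&16&16\\0&0&0&0\end{bmatrix}.$$

The reason for rounding each deficit separately is that the resulting matrix has a very short description.

**Lemma 2.1. (The Network Lemma.)** There is an acyclic network with $O(\Gamma LH^2B)$ vertices and arcs, and with integer arc costs between 0 and $W$, that has the following properties.

(i) Its sources are the intervals $I$ of a partition of the columns, and its sinks are the rows.

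(ii) There is exactly one path from each source $I$ to each row $i$. It has at most $H$ arcs, and its cost equals $r_{ij}$ for every $j\in I$.

The network can be built in $\Gamma LB^{O(1)}$ steps. Apart from any entries used to find splittings, the construction reads $O(\Gamma LHB^2)$ entries.

**Proof.** We work up the tree. For each heat $v$ we compute its runs, their leaders, and a partition $Q_v$ of the columns into intervals. A single row has one run, and its partition has one part.

Suppose the upper and lower halves $w,w'$ of $v$ have been processed. Overlay the runs of $w$, the runs of $w'$ and the segments of $v$. By the Leader Lemma, this makes at most $(\Gamma+2)L_v$ intervals. On each of them the leaders $i\in w$ and $i'\in w'$ are fixed, so
$$e(j):=h_w(j)-h_{w'}(j)=p_{ij}-p_{i'j}-u_i+u_{i'}.$$
Each interval is a single column or forms a clean rectangle with rows $i$ through $i'$. We can therefore split it into at most $k+1$ pieces on which $e$ is monotone.

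On such a piece, $d_w=\max(-e,0)$ and $d_{w'}=\max(e,0)$. The rounded deficits are thus monotone, and each takes $O(B)$ values. The leader of $v$ is $i$ where $e\ge0$ and $i'$ elsewhere. We find every change of leader or of rounded deficit by binary search, reading $O(B)$ entries per change.

After merging adjacent intervals with the same leader, we have the runs of $v$. We also have $O(\Gamma L_vB)$ cut points between which both rounded deficits are constant. Define $Q_v$ by these cut points *together with all the cut points of $Q_w$ and $Q_{w'}$*. Processing $v$ has used $O(\Gamma L_vB^2)$ entries.

The vertices of the network are the pairs $(v,I)$ with $I\in Q_v$. If $w$ is a half of $v$, then $Q_v$ refines $Q_w$, so $I$ lies in a unique $I'\in Q_w$. Draw an arc from $(v,I)$ to $(w,I')$. Its cost is the constant value of $\langle d_w\rangle$ on $I$.

The sources are the vertices belonging to the root, and the sinks are those belonging to single rows. A path from source $I$ to row $i$ must follow the tree, and at each heat it must use the interval containing $I$. This proves uniqueness, and the cost of the path is the sum that defines $r_{ij}$.

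Finally, the whole tree creates $O(\Gamma LHB)$ cut points, and each is used in at most $H$ partitions. Every vertex has at most two outgoing arcs. This gives the stated size. The overlays and the arcs are found by merging sorted lists, and summing over the $H$ levels gives the other two bounds. □

Now we bring in a fast flow algorithm.

**Theorem 2.2.** (van den Brand et al. [B+, Theorem 1.1], building on [C+].) Consider a directed network with $m$ arcs, integer demands and capacities of absolute value at most $A$, and integer costs of absolute value at most $C$, where $A,C\ge2$. An exact minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log A\log C$.

We may take the flow to be integral, since a fractional flow can be rounded in nearly linear time without increasing its cost [KP].

**Lemma 2.3.** In $L^{1+o(1)}B^{O(1)}$ steps we can find an assignment $\sigma$, given as a list of labeled intervals, and integers $\delta_1,\dots,\delta_n$ with minimum 0, such that
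$$r_{\sigma(j)j}+\delta_{\sigma(j)}\le r_{ij}+\delta_i\qquad\text{for all }i,j.\tag{2}$$

**Proof.** In the network of Lemma 2.1, give source $I$ the supply $|I|$ and give row $i$ the demand $a_i$. A feasible flow exists by (ii). Since the network is acyclic, no feasible flow puts more than $M$ units on an arc, so we may impose the capacity $M$ without changing the problem. Use Theorem 2.2 to find an integral minimum-cost flow.

To obtain $\sigma$, follow arcs of positive flow from a source $I$ to a row $i$. Subtract the smallest flow on this path from all its arcs, and give that many of the next unassigned columns of $I$ to row $i$. Repeat until no flow remains. Each repetition takes $O(H)$ steps and empties an arc. So this produces an assignment with no more intervals than there are arcs.

To obtain $\delta$, form the residual network of the optimal flow. It has all the original arcs, together with the reverse of each arc that carries flow, at the negative of its cost. It has no negative cycle, by optimality. Add a vertex $z$ with an arc of cost 0 to every other vertex, and let $y(x)$ be the distance from $z$ to $x$. Every original arc $x\to x'$ of cost $c$ satisfies $y(x')\le y(x)+c$, with equality if it carries flow. Summing along a path, for $j\in I$ we get
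$$r_{ij}-y(i)\ge-y(I),$$
with equality when $i=\sigma(j)$. Thus (2) holds with $\delta_i=\max_{i'}y(i')-y(i)$.

The distances can be found with a second use of Theorem 2.2. Send one unit from $z$ to every other vertex at minimum cost, with all capacities equal to the number of vertices. Any such flow $f$ costs
$$\sum_xy(x)+\sum_{x\to x'}f(x,x')\,\big(c(x,x')+y(x)-y(x')\big).$$
The terms of the second sum are nonnegative, and they all vanish for the flow along a shortest-path tree. Hence an optimal flow uses only arcs with $y(x')=y(x)+c(x,x')$. These arcs reach every vertex from $z$, so a graph search recovers $y$.

Both networks have $L^{1+o(1)}B$ arcs at most, and their data have $O(B)$ bits. The time bound follows. □

# III. The Gap Lemma

We have now solved a rounded problem exactly. The assignment $\sigma$ need not be good for the original matrix. But if it is not, the numbers $\delta_i$ tell us how to improve the handicaps.

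Let $F^*$ be the maximum value of an assignment, and define
$$D(u)=\sum_ia_iu_i+\sum_j\max_i\,(p_{ij}-u_i).$$
Every assignment $\tau$ uses row $i$ exactly $a_i$ times. Therefore
$$D(u)-F(\tau)=\sum_js_{\tau(j)j}\ge0.\tag{3}$$
In particular, the *gap* $g(u)=D(u)-F^*$ is nonnegative for all handicaps. The algorithm never needs to compute it.

**Lemma 3.1. (The Gap Lemma.)** Let $\sigma$ and $\delta$ satisfy (2), and put $R=\sum_jr_{\sigma(j)j}$. Then:

(a) $g(u+\delta)\le g(u)-R$. In particular, $R\le g(u)$.

(b) If $R\le HM$, then $F(\sigma)\ge F^*-3HM$.

(c) If $R>HM$, then $g(u+\delta)\le\frac23\,g(u)$.

**Proof.** With the new handicaps $u+\delta$, the best score in column $j$ is $h(j)-\min_i(s_{ij}+\delta_i)$. By (1) and (2), this is at most
$$h(j)-\min_i\,(r_{ij}+\delta_i)=h(j)-r_{\sigma(j)j}-\delta_{\sigma(j)}.$$
Sum over $j$ and use $\sum_j\delta_{\sigma(j)}=\sum_ia_i\delta_i$. The result is $D(u+\delta)\le D(u)-R$, which proves (a).

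Next, (3) and (1) give
$$g(u)+\big(F^*-F(\sigma)\big)=\sum_js_{\sigma(j)j}\le2R+HM.$$
Both terms on the left are nonnegative. If $R\le HM$, the second is at most $3HM$, which proves (b). If $R>HM$, the first is at most $3R$. Then $R\ge g(u)/3$, and (c) follows from (a). □

**Example, continued.** In the four-horse example, (2) holds with $\delta=(0,4,8,20)$ and the assignment that gives columns $1,2,3,4$ to rows $2,3,4,1$. This is already Sun Bin's optimal strategy, with value $55+53+55+1=164$, and it has $R=36$. The old handicaps give $D=224$ and the new ones give $D=184$. So the gap falls from 60 to 20, a little more than part (a) promises.

**Proof of the Bounded-Order Theorem.** Start with $u=0$ and repeat the following round.

1. Find $\sigma$ and $\delta$ by Lemma 2.3. The number $R$ is the cost of the first flow computed there.
2. If $R\le HM$, stop and return $\sigma$.
3. Otherwise replace $u$ by $u+\delta$.

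By Lemma 3.1(b), the assignment returned is within $3HM$ of the maximum. In the original units, it is within $\varepsilon$.

The initial gap is at most $2MV$. Every round that does not stop multiplies the gap by at most $2/3$. Once the gap is at most $HM$, Lemma 3.1(a) forces the next round to stop. So there are at most $\log_{3/2}(2V)+2=O(B)$ rounds.

It remains to check our assumption on the size of the handicaps. Choose $i'$ with $\delta_{i'}=0$. Every row $i$ has a positive quota, so $i=\sigma(j)$ for some $j$. By (2),
$$0\le\delta_i\le r_{ij}+\delta_i\le r_{i'j}\le s_{i'j}\le W.$$
Thus the handicaps remain nonnegative integers, and $W$ at most doubles in a round. It starts at $2V$, so $\log W=O(B)$ throughout. Each round therefore takes $L^{1+o(1)}B^{O(1)}$ steps. □

**Proof of the Main Theorem.** Mark the frontier, take $n=M=N$, and make every quota 1. By Lemma 1.1 the matrix has order 0, so no splittings are needed, and $L=N+\ell$. The time bound follows from the theorem just proved.

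By Lemma 1.3(a) we may take $\Gamma=O(B)$. Each round then reads $O(LB^4)$ entries, by Lemma 2.1, and there are $O(B)$ rounds. For integer entries, an assignment within $1/2$ of the maximum is optimal. □

**Remark.** Something as strong as Theorem 2.2 is hard to avoid. A matrix that is constant outside $m$ given entries has a coloring with $\ell\le9m$. So the Main Theorem includes the assignment problem on arbitrary sparse bipartite graphs.

# IV. Applications and Limits

Changing the sign of a matrix preserves its order, so everything applies equally to minimizing costs. In the first two corollaries, $U\ge1$ bounds the absolute values of the entries, $B=\log_2(2MU/\varepsilon)$, and evaluating the payoff counts as one step.

**Corollary 4.1. (Transport on the Line.)** Suppose the real line is divided into $q$ given intervals, and $\varphi$ is convex or concave on each. Jumps between intervals are allowed. Let $x_1,\dots,x_N$ and $y_1,\dots,y_N$ be real numbers carrying positive integer masses, with total $M$ on each side. For the payoff $\varphi(x_i-y_j)$, a transport plan within $\varepsilon$ of the optimum can be found in $(qN)^{1+o(1)}B^{O(1)}$ steps.

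**Proof.** Sort both lists. The *zone* of entry $(i,j)$ is the interval that contains $x_i-y_j$. Mark an entry if its zone differs from that of the entry to its right or the entry below it. The zone changes at most $q-1$ times along any row or column. So there are fewer than $2qN$ marks, and binary search finds them.

A clean rectangle lies in one zone. There the differences $\varphi(x_{i'}-y_j)-\varphi(x_i-y_j)$ are increments of a convex or concave function over intervals of equal length, so they are monotone in $j$. The matrix has order 0, and the comment on demands in Section I completes the proof. □

This covers polynomials, truncated distances, and bell-shaped payoffs such as $e^{-(x-y)^2}$. The next result does not require the payoff to depend on a difference. Recall that a function is *semialgebraic* if its graph is described by a finite Boolean combination of polynomial inequalities.

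**Corollary 4.2. (One Side on a Line.)** Fix a dimension $d$ and a semialgebraic function $f:\mathbb R^d\times\mathbb R\to\mathbb R$. Let $x_1,\dots,x_n\in\mathbb R^d$, and let $y_1\le\dots\le y_M$ be real numbers, each accessible in one step. For the payoff $f(x_i,y_j)$ and any quotas, an assignment within $\varepsilon$ of the optimum can be found in $n^{1+o(1)}B^{O(1)}$ steps.

**Proof.** We use two standard facts about semialgebraic functions [D, Chapters 2 and 3].

First, by the Monotonicity Theorem and uniform finiteness, there is a number $k$, depending only on $f$, with the following property. For all $x,x'$, the line can be partitioned into at most $k+1$ intervals, some of them possibly points, on each of which $f(x,\cdot)-f(x',\cdot)$ is monotone. Thus the matrix has order $k$ with no marks.

Second, by the Tarski–Seidenberg theorem, the statement "$f(x,\cdot)-f(x',\cdot)$ is monotone on $[y,y']$" is equivalent to a fixed Boolean combination of polynomial inequalities in $x,x',y,y'$. So it can be tested in $O(1)$ steps.

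To split a rectangle, start at its first column and use binary search to find the longest initial interval that passes this test. Then repeat from the next column. Each repetition finishes at least one of the $k+1$ intervals above. Hence we find a splitting in $O(B)$ steps. □

Problems of this kind are the discrete form of the multi- to one-dimensional transport studied in [CMP].

**Example: scheduling.** Suppose $n$ jobs of unit length must be placed in the time slots $1,\dots,T$ on $c$ identical machines, where $cT\ge n$. Each job has its own release date, deadline, due date, and rates of penalty for earliness and tardiness, all given as integers. As in [La], this is a transportation problem.

Take $M=cT$ and $y_j=\lceil j/c\rceil$. Give each job quota 1, and let an extra row of zeros absorb any idle slots. Release dates and deadlines are enforced by a large constant cost. The cost is then one fixed semialgebraic function of the row's parameters and the time. Corollary 4.2 finds an exactly optimal schedule, if a feasible one exists, in time $n^{1+o(1)}$ times a polynomial in the bit length of the largest number.

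**Example: erratic horses.** Let all speeds be independent and normally distributed. Sun Bin's $i$-th horse has mean $x_i$ and its own variance $\tau_i^2$. The King's horses have means $y_1\le\dots\le y_N$ and a common variance $\tau^2>0$. Then
$$p_{ij}=\Phi\left(\frac{x_i-y_j}{\sqrt{\tau_i^2+\tau^2}}\right),$$
where $\Phi$ is the standard normal distribution function. Sun Bin's horses cannot in general be ranked, because a steady horse may be better against weak opponents and worse against strong ones.

However, the derivative in $y$ of the difference of two rows is a difference of two normal densities. Its sign is that of an explicit polynomial of degree at most 2. So the matrix has order 2 with no marks, and its splittings are easy to find. Counting evaluations of $\Phi$, logarithms and square roots as steps, Sun Bin can come within $N^{-100}$ of the best expected score in $N^{1+o(1)}$ steps.

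Several matrices can also be combined in one problem, each with its own ordering of rows and columns. In a directed network, let a *bundle* consist of a list of tails, a list of heads, and an arc of unlimited capacity from every tail to every head.

**Corollary 4.3. (Flows.)** Fix $k$. Consider a feasible minimum-cost flow problem with ordinary capacitated arcs and any number of bundles. Suppose each bundle's cost matrix has order $k$, with marks and splittings available as in the Bounded-Order Theorem. Suppose all costs are nonnegative, and all data are integers of absolute value at most $U$. Let $\Lambda$ count the vertices, the ordinary arcs, and the rows, columns and marks of all the bundles. Then an optimal flow can be found in $\Lambda^{1+o(1)}(\log2U)^{O(1)}$ steps.

**Proof.** We use the standard reduction to transportation and keep track of the marks. Discard loops. Replace an ordinary arc $x\to x'$ of capacity $\kappa$ and cost $c$ by a new vertex of demand $\kappa$, with an arc of cost $c$ from $x$ and an arc of cost 0 from $x'$. Add $\kappa$ to the supply at $x'$. This removes the capacities. Next give each bundle its own new tails and heads, attached to the old ones by arcs of cost 0.

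There are now $O(\Lambda)$ vertices and ordinary arcs, and the total supply is $Z=O(\Lambda U)$. Some optimal flow is acyclic. It sends at most $Z$ units out of each vertex and costs $O(\Lambda UZ)$.

Make one row and one column for each vertex $x$. The row's quota is $Z+1$ plus any supply at $x$, and the column's demand is $Z+1$ plus any demand at $x$. The entry $(x,x)$ costs 0, and an entry corresponding to an arc has that arc's cost. All other entries have one common cost, larger than the above bound on the optimum. The acyclic optimal flow extends to a transport plan of equal cost by filling in the entries $(x,x)$. Conversely, an optimal integral plan avoids the expensive entries, and its entries with $x\ne x'$ form a feasible flow of equal cost.

Order the rows and columns so that each bundle occupies a rectangle, in its given order. Mark the entries $(x,x)$, the ordinary arcs, the border of each bundle's rectangle, and each bundle's own marks. A clean rectangle then lies inside one bundle or is constant. So the matrix has order $k$ with $O(\Lambda)$ marks, and we apply the Bounded-Order Theorem with $\varepsilon=1/2$. □

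Finally, we turn to what cannot be improved.

**Proposition 4.4. (Lower Bounds.)** Consider algorithms, possibly randomized, that find an optimal permutation of an $N\times N$ matrix of 0's and 1's with probability at least $1/2$.

(a) For each $q\le N$ there is a coloring with $\ell\le(q+1)^2$ for which any such algorithm must read at least $q^2/4-q$ entries in the worst case, even if it is given the coloring.

(b) If it is given only the promise that some coloring has $\ell\le7$, it must read at least $N^2/4-N$ entries in the worst case.

**Proof.** (a) Index each square by its northwest entry $(a,b)$. Color it white if $a,b\le q$ and $a+b$ is odd, and black otherwise. Let the matrix be zero except for a single 1, hidden at a uniformly random position $(i,j)$ with $i,j\le q$ and $i+j$ even. The 1 is a NW or SE entry only of black squares, and a NE or SW entry only of white squares. So the coloring is always valid, and its frontier lies in the first $q+1$ rows and columns.

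There are at least $q^2/2$ hiding places, and an optimal permutation must use the hidden entry. Fix the random choices of an algorithm that reads at most $t$ entries, and run it with every answer equal to 0. It inspects at most $t$ hiding places, and its output uses at most $q$ more. It fails if the 1 is anywhere else. Success with probability $1/2$ therefore requires $t+q\ge q^2/4$.

(b) Use the same matrices with $q=N$. Each has a coloring with at most two white squares, which share the hidden entry, so $\ell\le7$. The same count applies. □

Since writing down a permutation takes $N$ steps, the bound in the Main Theorem is optimal for polynomially bounded integer entries, up to the factor $(N+\ell)^{o(1)}$.

**Remark 1.** Corollary 4.2 is unlikely to extend to the case where both sides are two-dimensional. Given $N$ points and $N$ nonvertical lines in the plane, let the payoff be 1 when the point lies on the line and 0 otherwise. This payoff is semialgebraic, and the optimum is positive exactly when there is an incidence. Deciding that is Hopcroft's problem. The known algorithms take about $N^{4/3}$ steps, and Erickson [E] proved a matching lower bound for a restricted class of algorithms.

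**Remark 2.** I have not removed the dependence on $B$. It would be interesting to know whether an exactly optimal permutation can be found in $(N+\ell)^{1+o(1)}$ arithmetic steps for arbitrary real entries.
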